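# Two-Sample Testing in Ising Models Stays Hard for the Largest Changes: Minimax Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two sets of samples are drawn from Ising models on $p$ nodes, with degrees at most $d$ and edge weights of magnitude in $[\alpha,\beta]$. How many samples are needed to tell whether the two graphs coincide or differ in at least $\Delta$ edges? For fixed $d,\alpha,\beta$, existing lower bounds become trivial once $\Delta\gg\sqrt p$. We show that if $(d-1)\tanh\beta>1$, then for every $\Delta\le(1-\epsilon)pd$ the answer is of order $\alpha^{-2}[\log(pd/\Delta)+\log p/\log(2+1/\alpha)]$, with constants depending only on $d,\beta,\epsilon$. If $(d-1)\tanh\beta<1$, $\alpha$ is small and $\Delta\le p/4$, it is of order $\alpha^{-2}[\log(pd/\Delta)+\alpha\log p]$. In particular, for fixed weights at low temperature, detecting that nearly every edge has moved costs as many samples, up to constants, as learning both graphs exactly.**

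***Keywords*—Ising Models, Two-Sample Testing, Change Detection, Minimax Rates, Uniqueness Threshold**

## I. Introduction

The conditional independences of an Ising model are encoded by a graph, its network structure. Structural change detection asks whether two datasets come from models with the same graph. One can always learn both graphs and compare them. We determine how much can be saved over this scheme when any change is promised to involve at least $\Delta$ edges.

Gangrade, Nazer and Saligrama posed this question in [1], after treating $\Delta=1$ in [2]. For $\Delta\le p^{1/3}/2$ they obtained lower bounds of order $\alpha^{-2}\log(p/\Delta^3)$ and, at low temperature, roughly $\Delta^{-1}e^{2\beta(d-1-\sqrt{8d})}\log(p/\Delta)$. They asked whether the factor $1/\Delta$ is real. The strongest bounds we know of are in their later paper [3]. For $20\le d\le\Delta\le cp$, its Theorem 3 gives the order

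$$\max\left\{\frac{e^{2\beta}}{\tanh^2\alpha},\ \frac{e^{2\beta(d-3)}}{d^2\min(1,\alpha^2d^4)}\right\}\log\left(1+\frac{cp}{\Delta^2}\right).\tag{1}$$

For fixed $d,\alpha,\beta$, this vanishes when $\Delta\gg\sqrt p$. All of these bounds reveal one of the two models to the tester, which leaves a goodness-of-fit problem. For that problem, [3] conjectures that $p/\Delta^2$ should be $p^2/\Delta^2$. Even this would give only a constant lower bound when $\Delta$ is linear in $p$.

Related work treats exact structure learning [4], [5], approximate structure learning [6], and testing under separation in statistical divergence [7]. Lower bounds for learning do not transfer to testing. The random matching ensemble of [7] does yield a structural testing bound for $\Delta=p/2$, as noted in [3], but that bound does not grow with $p$.

In this paper both models stay hidden. This produces a $\log p$ term that does not decrease with $\Delta$. We match it with an estimator of the number of changed edges, and so find the sample complexity as a joint function of $p$, $\Delta$ and $\alpha$.

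*Notation:* We write $[1:n]=\{1,\dots,n\}$ and $\xi^S=\prod_{t\in S}\xi_t$. Logarithms are natural, and $d_{\rm TV}$ is total variation distance. Unless stated otherwise, $c,C,p_0$ are positive constants that depend only on $d,\beta,\epsilon$ and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

## II. Problem Statement and Definitions

### A. Ising Models

The Ising model with weights $\theta$ is the law $P(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j)$ on $\{\pm1\}^p$. Its graph $G(P)$ is the set of pairs with $\theta_{ij}\ne0$. For $0<\alpha\le\beta$, the class $\mathcal I_{p,d}(\alpha,\beta)$ consists of the models with maximum degree at most $d$ and $\alpha\le|\theta_{ij}|\le\beta$ on every edge.

### B. Change Detection

We use the formulation of [1]. A detector $\phi$ sees $n_1$ samples from $P$ and $n_2$ samples from $Q$, all independent, where $P,Q\in\mathcal I_{p,d}(\alpha,\beta)$. The minimax risk is

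$$R(n_1,n_2)=\inf_\phi\Big\{\sup_{G(P)=G(Q)}\mathbb P(\phi=1)+\sup_{|G(P)\triangle G(Q)|\ge\Delta}\mathbb P(\phi=0)\Big\}.$$

The sample complexity $n^*$ is the least $n$ with $R(n,n)<1/2$. Two graphs in the class differ in at most $pd$ edges.

*Remark:* Our rates also hold for the tolerant problem mentioned in [1], in which the null allows up to $\Delta/2$ changes. That problem is at least as hard, and our detector solves it.

## III. Main Results

The rate takes different forms on the two sides of the tree uniqueness threshold $(d-1)\tanh\beta=1$.

**Theorem 1.** *Fix $d\ge3$, $\epsilon\in(0,1)$ and $\beta$ with $(d-1)\tanh\beta>1$. For all $p\ge p_0$, $0<\alpha\le\beta$ and $1\le\Delta\le(1-\epsilon)pd$,*

$$n^*\asymp\frac1{\alpha^2}\log\frac{pd}\Delta+\frac{\log p}{\alpha^2\log(2+1/\alpha)}.$$

**Theorem 2.** *Fix $d\ge3$ and $\beta$ with $(d-1)\tanh\beta<1$. For all $p\ge p_0$, $0<\tanh\alpha\le\tanh^2\beta$ and $1\le\Delta\le p/4$,*

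$$n^*\asymp\frac1{\alpha^2}\log\frac{pd}\Delta+\frac{\log p}\alpha.$$

The next result makes the exponential dependence on $\beta d$ explicit.

**Theorem 3.** *Let $d\ge5$, $\beta(d-2)\ge\log d$ and $1\le\Delta\le p/(8d)$. Put $\kappa=6(e^{2\alpha}-1)^2e^{-2\beta(d-1)}$. Then $R(n_1,n_2)>1/2$ in each of the following cases.*

*(a) $n_1+n_2\le\kappa^{-1}\log\big(1+\frac p{400d\Delta}\big)$. If $\beta\ge2\alpha$, it is enough that $\min(n_1,n_2)$ obeys this bound.*

*(b) $p\ge p_0(d,\beta)$ and $n_1+n_2\le\dfrac{c\log p}{\kappa\log(e/\kappa)}$, where $c>0$ is an absolute constant.*

*Comment:* The upper bound in Theorem 1 holds for every $\beta$. The lower bounds in Theorems 1 and 3 hold even if the null is narrowed to $P=Q$. The lower bound in Theorem 2 uses the fact that weights may change under the null.

*Proof Outline:* Complete proofs are in the appendices. For the lower bounds we place one prior on null pairs $(P,Q)$ and another on alternative pairs. Suppose each prior gives mass at most $\delta$ to pairs outside the class. Le Cam's argument then gives

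$$R\ge1-d_{\rm TV}-2\delta,\tag{2}$$

where $d_{\rm TV}$ is the distance between the two resulting laws of the data. The ensembles are as follows. Nodes not mentioned are isolated.

- **Rewiring ensembles (Theorems 1 and 3).** There are $J\ge2$ *centres*, $K$ *hubs*, and a pool of identical small graphs called *leaves*. A hub is a ferromagnet with designated degree-one nodes, its *ports* (Lemma 3). A leaf is either *free*, forming a component of its own, or *attached* to a centre or a port. A uniformly random permutation assigns roles to the leaves:
  - $b$ leaves are attached to each centre, and $2N$ leaves are free.
  - $M-1$ leaves are reserved for each hub. Independently for each hub, a number of these, uniform on $\{0,\dots,M-1\}$, are attached to independent uniform ports of the hub. The rest are free.

  This defines $P$. Under the null, $Q=P$. Under the alternative, $Q$ is obtained by moving the leaves of centre $j$ to centre $j+1 \pmod J$, for every $j$. We use two versions.
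  - *Biclique version.* A leaf is one node, a centre is $d$ mutually non-adjacent nodes, and $b=d$. An attached leaf is joined with weight $\alpha$ to each node of its centre, or to its port. The move changes $2d^2J$ edges.
  - *Clique version ($d\geq5$).* A leaf is a $d$-clique with weights $\beta$, a centre is one node, and $b=1$. The first two nodes of an attached leaf are joined to its centre or port with weights $\alpha$ and $-\alpha$. The move changes $4J$ edges.

- **Triangle ensemble (Theorem 2).** Let $t=\sqrt{\tanh\alpha}$ and $s=t/(1+t^2)$. Place $J$ disjoint ordered blocks of six nodes uniformly at random, at the same positions in $P$ and $Q$. The table gives $\tanh\theta_{ij}$ within a block. The alternative changes $2J$ edges.

| | Pairs | $P$ | $Q$ |
|---|---|---|---|
| Null | $12,\ 13,\ 23$ | $t,\ t,\ -t^2$ | $t,\ -t^2,\ t$ |
| Alternative | $12,\ 34,\ 56$ | $s,\ s,\ 0$ | $s,\ 0,\ s$ |

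In a rewiring ensemble, the tester effectively sees the leaves only through their empirical distribution. A large change perturbs this distribution by more than its sampling noise. However, long-range order in the hubs produces larger perturbations of unknown size, and these hide the change. In the triangle ensemble, the two hypotheses have the same list of pairwise correlations.

For the upper bounds, we compute a rough estimate of the weights and use it to count changed edges without locating them.

Several ingredients are borrowed. Random placement of edges is used in [7], and low-temperature cliques in [1]–[4]. The expansion of a shuffled product measure into symmetric polynomials is in the spirit of [8], [9]. Our residuals are the interaction screening weights of [5]. Counting nonzero parameters without locating them is familiar from the Gaussian sequence model [10].

### A. Remarks

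1) Hold $d,\alpha,\beta$ fixed. Then $n^*\asymp\log p$ throughout the ranges of Theorems 1 and 2. By contrast, (1) is of order $\log p$ only for $\Delta\le p^{1/2-\Omega(1)}$.

2) It follows that the form $\log(1+p^2/\Delta^2)$, conjectured in [3] for goodness-of-fit testing, does not describe two-sample testing.

3) Theorem 3(a) lets all parameters vary with $p$. Since $\kappa^{-1}\ge e^{2\beta(d-3)}/(6\min(1,4\alpha^2))$, its prefactor is at least $d^2/6$ times the second term of the maximum in (1). The factor $1/\Delta$ of [1] was removed in [3] for $d\le\Delta\lesssim\sqrt p$. Theorem 3 shows that there is no polynomial gain in $\Delta$ all the way up to $p/(8d)$.

### B. Comparison with Structure Learning Bounds

The following is Theorem 1 of Vuffray, Misra, Lokhov and Chertkov, combined with a union bound over nodes.

**Theorem [5].** *For $0<\rho\le1$, there is an estimator $\hat\theta$ that uses $C\rho^{-2}\log p$ samples from any model in $\mathcal I_{p,d}(\alpha,\beta)$ and satisfies $\|\hat\theta-\theta\|_\infty\le\rho$ with probability at least $0.99$.*

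Exact structure learning also requires $\log p/(2\alpha\tanh\alpha)$ samples [4, Thm. 1]. Its sample complexity is therefore $n_{\rm SL}\asymp\alpha^{-2}\log p$, and

$$\frac{n^*}{n_{\rm SL}}\asymp\frac{\log(pd/\Delta)}{\log p}+\begin{cases}1/\log(2+1/\alpha)&\text{in Theorem 1,}\\ \alpha&\text{in Theorem 2.}\end{cases}$$

Thus, in the setting of Theorem 1, no detector improves on learning and comparing by more than a factor of order $\log(2+1/\alpha)$.

## IV. Discussion

The size of the change affects only the first term of each rate. The second term is paid however large the change is, and its dependence on $\alpha$ jumps at the uniqueness threshold.

We have not determined the sharp dependence on $d$ and $\beta$, the rate at the threshold, or the high-temperature rate outside the range of Theorem 2. Our $\log p$ terms constrain $n_1+n_2$, whereas the bounds of [1] constrain $\min(n_1,n_2)$. The full trade-off between unequal sample sizes is left open.

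## Appendix A. Proofs of the Lower Bounds

### 1. Shuffled records

Let $T=n_1+n_2$. The *record* of a leaf is the list of its states in the $T$ samples. Let $\Omega$ be the set of possible records, $\pi$ the law of a free leaf, and $\Pi=\pi^{\otimes T}$. Roles are assigned uniformly, so the records are exchangeable given the remaining data. Total variation may therefore be computed on their multiset.

To a signed measure $V$ on $\Omega^\ell$, associate the polynomial $\sum V(\omega_1,\dots,\omega_\ell)z_{\omega_1}\cdots z_{\omega_\ell}$, also written $V$. Monomials correspond to multisets, and independent unions correspond to products.

Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. This norm is submultiplicative, equals $1$ on probability laws, and equals $2d_{\rm TV}$ on a difference of two laws. Let $\|V\|_2$ be the $L^2(\Pi^{\otimes\ell})$ norm of the density of $V$. Call $V$ *degenerate* if summing it over any one coordinate gives zero.

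**Lemma 1.** *If $V$ is degenerate on $\Omega^\ell$, then $\|V\Pi^N\|_1\le\binom{N+\ell}\ell^{-1/2}\|V\|_2$.*

*Proof.* Let $v$ be the density of $V$. The polynomial $V\Pi^N$ is also associated with the measure on $\Omega^{N+\ell}$ of density $\binom{N+\ell}\ell^{-1}\sum_{|I|=\ell}v(\omega_I)$. By degeneracy, the summands are orthogonal. The norm $\|V\Pi^N\|_1$ is at most the $L^1$ norm of this density, and hence at most its $L^2$ norm. ∎

### 2. The triangle ensemble

**Lemma 2.** *Under the assumptions of Theorem 2, $R>1/2$ whenever $T\le\log p/(4\tanh\alpha)$.*

*Proof.* Since $t\le\tanh\beta<1/2$, we have $t^2\le s\le t$, so all weights are admissible. Take $J=\lceil\Delta/2\rceil$ and $N=p-6J\ge p/5$. Treat every node as a leaf, with $\pi$ uniform.

In a triangle with $t_{ij}=\tanh\theta_{ij}$,

$$\mathbb EX_1X_2=\frac{t_{12}+t_{13}t_{23}}{1+t_{12}t_{13}t_{23}}.$$

Hence, under either hypothesis, three pairs in a block have correlations $(s,s)$, $(s,0)$ and $(0,s)$ under $(P,Q)$. All other pairs have $(0,0)$.

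Let $V,V'$ be the null and alternative laws of the six records of a block. The density of one sample has squared norm $1+2s^2$ or $(1+s^2)^2$. So $\|V\|_2,\|V'\|_2\le e^{t^2T}\le p^{1/4}$.

Take the orthogonal Hoeffding decomposition $V=\sum_{A\subseteq[1:6]}V_A\Pi^{6-|A|}$, in which each $V_A$ is degenerate and $\|V_A\|_2\le\|V\|_2$. Decompose $V'$ likewise. The terms with $|A|=0$ agree, and those with $|A|=1$ vanish. A term with $|A|=2$ depends only on the correlations of that pair under $P$ and $Q$. These terms therefore sum to the same polynomial in $V$ and $V'$.

Lemma 1, applied to the remaining terms, gives $\|(V-V')\Pi^N\|_1\le Cp^{1/4}N^{-3/2}$. Replacing one block at a time, we get $\|(V^J-V'^J)\Pi^N\|_1\le Cp^{-1/4}$. Now apply (2). ∎

### 3. Hubs

Put $\tau=\tanh\beta$ and $\lambda=(d-1)\tau$. We use two known facts.

- In a ferromagnet with all weights $\beta$, $\mathbb EX_uX_v$ is at least the probability that $u$ and $v$ are connected in bond percolation with parameter $\tau$ [11, Thms. 1.16 and 3.21].
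- Consider bond percolation with parameter $q\in(1/(d-1),1)$ on a uniform $d$-regular graph with $m$ nodes. As $m\to\infty$, the fraction of nodes in the largest cluster converges in probability to the percolation probability of the $d$-regular tree [12, Thm. 3.9].

Since $(1-qx)^{d-1}\le e^{-(d-1)qx}$, that limit is at least the survival probability of a Poisson branching process with mean $(d-1)q$.

**Lemma 3.** *Let $\lambda>1$. There is $\mu_0=c_1(\lambda)\tau^2\le1$, with $c_1$ a positive nondecreasing function of $\lambda$ alone, such that the following holds for all large even $m$. Some ferromagnet with weights $\beta$, degrees at most $d$ and at most $(d+1)m$ nodes has at least $\sqrt{\mu_0}\,m$ ports of degree one, and the average of $\mathbb EX_uX_v$ over all ordered pairs of ports is at least $\mu_0$.*

*Proof.* Let $a=(1-1/\lambda)/2$ and $q=(1-a)\tau$, so that $(d-1)q=(\lambda+1)/2$. Let $2\zeta$ be the Poisson survival probability for this mean. By the second fact, some $d$-regular graph on $m$ nodes has a $q$-percolation cluster of size at least $\zeta m$ with probability at least $1/2$.

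*Cut* each edge of this graph independently with probability $a$. That is, delete the edge and give each endpoint a new pendant neighbour, which is a port. Then percolate the resulting graph with parameter $\tau$. An original edge is uncut and open with probability $q$.

For original edges $e,f$, write $e\sim f$ if uncut open edges connect an endpoint of $e$ to an endpoint of $f$. This event does not depend on the states of $e$ and $f$. Given it, with probability at least $a^2\tau^2$ both edges are cut and a port of $e$ is connected to a port of $f$. A cluster of $\zeta m$ nodes meets at least $\zeta md/2$ edges.

By the first fact, the sum of $\mathbb EX_uX_v$ over pairs of ports, averaged over the cuts, is at least

$$\tfrac12a^2\tau^2(\zeta md/2)^2=\mu_0(md)^2,\qquad\mu_0:=a^2\zeta^2\tau^2/8.$$

Fix a choice of cuts attaining this bound. There are at most $md$ ports, and correlations are at most $1$. Both claims follow. ∎

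### 4. The rewiring ensembles

Given all non-leaf spins, the leaves are independent. A leaf attached to a centre or port $u$ has density $w+\xi_u\psi$ with respect to $\pi$. Here $\xi_u\in[-1,1]$ is an odd function of the spins of $u$, $w$ is even, and $\psi$ is odd. The two versions are as follows.

- *Biclique:* $w=1$, $\psi(y)=y\tanh(d\alpha)$, and $\xi_u=\tanh(\alpha\sum_{i\in u}x_i)/\tanh(d\alpha)$.
- *Clique:* $w=\cosh(\alpha(y_1-y_2))/z$, $\psi=\sinh(\alpha(y_1-y_2))/z$, and $\xi_u=x_u$. The constant $z\ge1$ normalises $w$.

At a port, $\xi_u$ equals $x_u$ times a fixed number in $[1/d,1]$. Set $\mu=\mu_0/d^2$.

**Lemma 4.** *Suppose that $\|w\|^2+\|\psi\|^2-1\le\kappa\le1$, with norms in $L^2(\pi)$. Suppose also that the move changes at least $\Delta$ edges, and that the centres and $bJ+2N$ leaves occupy $p'\le p$ nodes.*

*(a) If $\kappa T\le\log(1+N/(25b^2J))$, then $R>1/2$.*

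*(b) Assume further that $\lambda>1$, $p'\le p-p^{0.99}$, $N\ge\sqrt p$ and $b\max(1,J/N)\le L$. There is $c_L>0$, depending only on $L$, such that $R>1/2$ whenever $p\ge p_0(d,\beta,L)$ and $\kappa T\le c_L\log p/\log(e/(\kappa\mu))$.*

*Proof.* **Step 1: expansion.** Every centre carries $b$ leaves in both $P$ and $Q$. Summing out a leaf attached to a port gives a constant, by spin-flip symmetry. Hence the law of the non-leaf data depends neither on the hypothesis nor on the random attachments. Under this law the centres and hubs are independent, and the $T$ samples are i.i.d. Expectations below are over these data.

For $S\subseteq[1:T]$, let $\Psi_S$ be the signed measure with density $\prod_{t\in S}\psi(y_t)\prod_{t\notin S}w(y_t)$. These densities are orthogonal. The measure $\Psi_\emptyset$ is a probability law, and the others have total mass zero. Put $D=e^{\kappa T}-1$. Since $\|w\|\ge1$,

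$$\sum_Sx^{|S|}\|\Psi_S\|_2^2=(\|w\|^2+x\|\psi\|^2)^T\le e^{x\kappa T}\qquad(x\ge1).\tag{3}$$

Let $\xi_j\in[-1,1]^T$ list the values of $\xi$ at centre $j$. Under the null, each leaf of centre $j$ has a record with law $F_j=\sum_S\xi_j^S\Psi_S$. Under the alternative, the law $F_j'$ uses the first $n_1$ entries of $\xi_j$ and the last $n_2$ entries of $\xi_{j+1}$. The sequences $(F_j)$ and $(F'_j)$ are each i.i.d., have the same distribution, and are independent of the hubs.

The differences $H_j=F_j-\Psi_\emptyset$ have total mass zero, and satisfy $\mathbb EH_j=0$ and $\|H_j\|_2^2\le D$. For a set $I$ of at most $B$ centres,

$$\prod_{j\in I}F_j=\sum_{\ell=0}^{|I|}E_\ell\,\Psi_\emptyset^{|I|-\ell},\qquad E_\ell=\sum_{j_1<\dots<j_\ell\text{ in }I}H_{j_1}\otimes\dots\otimes H_{j_\ell}.$$

By independence, $\mathbb E\|E_\ell\|_2^2\le\binom B\ell D^\ell$. With $\gamma=\sqrt{BD/N}$, Lemma 1 gives

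$$\mathbb E\|E_\ell\Pi^N\|_1^2\le\gamma^{2\ell}.\tag{4}$$

For (a), use no hubs and take $B=J$, so that $\gamma\le1/(5b)$. Compare both $\prod F_j$ and $\prod F_j'$ with $\Psi_\emptyset^J$, once for each of the $b$ copies. This gives $d_{\rm TV}\le b\sum_{\ell\ge1}\gamma^\ell\le1/4$, which proves (a).

**Step 2: adding the hubs.** Take $K=\lceil p^{0.02}\rceil$ copies of the hub of Lemma 3 with $m=2\lceil p^{0.96}\rceil$, and let $M=\lceil p^{0.6}\rceil$. For large $p$, the hubs and their reserved leaves fit in $p^{0.99}$ nodes, and each hub has at least $p^{0.95}$ ports. The degree bound can fail only if some port receives three leaves. This has probability at most $KM^3p^{-1.9}=o(1)$, so $\delta=o(1)$ in (2).

Let $a_{k,S}$ be the average of $\xi_u^S$ over the ports of hub $k$. A leaf attached to a uniform port of this hub has law $G_k=\sum_Sa_{k,S}\Psi_S$. By (3), $\|G_k-\Pi\|_2^2\le D$.

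Spin-flip symmetry gives $\mathbb Ea_{k,S}a_{k,S'}=0$ for $S\ne S'$. Port correlations are nonnegative, so Jensen's inequality gives

$$\sigma_S:=\mathbb Ea_{k,S}^2=\operatorname{avg}_{u,v}(\mathbb E\xi_{u,1}\xi_{v,1})^{|S|}\ge\mu^{|S|}.$$

The reserved leaves contribute the polynomial $U=\prod_kU_k$, where $U_k=M^{-1}\sum_{i=0}^{M-1}G_k^i\Pi^{M-1-i}$. Telescoping gives $(G_k-\Pi)U_k=(G_k^M-\Pi^M)/M$. Therefore

$$\|(G_k-\Pi)U\|_1\le2/M.\tag{5}$$

**Step 3: hiding the linear term.** Write $E_1=\sum_{S\ne\emptyset}v_S\Psi_S$ with $v_S=\sum_{j\in I}\xi_j^S$. The $v_S$ are orthogonal random variables, independent of the hubs, with $\mathbb Ev_S^2\le B$. For $S\ne\emptyset$ define

$$\widehat\Psi_S=\frac1{K\sigma_S}\sum_ka_{k,S}(G_k-\Pi).$$

This is an average of $K$ i.i.d. terms with mean $\Psi_S$, so $\mathbb E\|\widehat\Psi_S-\Psi_S\|_2^2\le D/(K\sigma_S)$.

For an integer $r\ge1$, put

$$\widehat E=\sum_{1\le|S|\le r}v_S\widehat\Psi_S,\qquad\Lambda=\sum_{1\le|S|\le r}\mu^{-|S|},\qquad\Theta=\sum_{|S|>r}\|\Psi_S\|_2^2.$$

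Then $\mathbb E\|E_1-\widehat E\|_2^2\le B(\Theta+D\Lambda/K)$. Also $\widehat E=\sum_kc_k(G_k-\Pi)$, with coefficients satisfying $\mathbb Ec_k^2\le B\Lambda/K^2$. Apply Lemma 1 to $E_1-\widehat E$ and (5) to $\widehat E$. This gives

$$\big(\mathbb E\|E_1\Pi^NU\|_1^2\big)^{1/2}\le\eta:=\sqrt{\frac{B\Theta}N}+\gamma\sqrt{\frac\Lambda K}+\frac{2\sqrt{B\Lambda}}M.\tag{6}$$

**Step 4: the higher terms.** As polynomials, $E_2=(E_1^2-Y)/2$, where $Y=\sum_{j\in I}H_j\otimes H_j$. By (4), (6) and Cauchy–Schwarz, $\mathbb E\|E_1^2\Pi^{2N}U\|_1\le\eta\gamma$. The measure $Y-\mathbb EY$ is degenerate, and $\mathbb E\|Y-\mathbb EY\|_2^2\le BD^2$.

Define the deterministic polynomial $A_I=\Psi_\emptyset^{|I|}-\frac12(\mathbb EY)\Psi_\emptyset^{|I|-2}$, omitting the second term if $|I|=1$. For $\gamma\le1/2$, these bounds, Lemma 1 and (4) give

$$\mathbb E\Big\|\Big(\prod_{j\in I}F_j-A_I\Big)\Pi^{2N}U\Big\|_1\le2\eta+\frac{\sqrt B\,D}N+2\gamma^3.$$

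The same bound holds for $(F'_j)$, with the same $A_I$. Split $\prod_jF_j^b$ into $b\lceil J/B\rceil$ such products and replace them one at a time. We obtain

$$d_{\rm TV}=\frac12\mathbb E\Big\|\Big(\prod_jF_j^b-\prod_jF_j'^{\,b}\Big)\Pi^{2N}U\Big\|_1\le b\Big\lceil\frac JB\Big\rceil\Big(2\eta+\frac{\sqrt B\,D}N+2\gamma^3\Big).\tag{7}$$

**Step 5: parameters.** Let

$$r=\Big\lfloor\frac{\log p}{100\log(e^{11}/(\kappa\mu))}\Big\rfloor,\qquad B=\lceil Ne^{-5r}\rceil.$$

Suppose that $r\ge1$ and $\kappa T\le e^{-10}r$. We have the following bounds.

- Since $e^{5r}\le p^{0.005}\le N$, we have $B\le2Ne^{-5r}$. Also $b\lceil J/B\rceil\le2Le^{5r}$.
- We have $D\le e^r$, so $\gamma^2\le2e^{-4r}$ and $\sqrt B\,D/N\le\sqrt{2/N}$.
- Taking $x=e^{10}$ in (3) gives $\Theta\le e^{-9r}$.
- We have $\Lambda\le(\kappa\mu)^{-r}(1+\kappa)^T\le(e/(\kappa\mu))^r$, so $e^{5r}\sqrt\Lambda\le p^{0.005}$.

Hence $\eta\le\sqrt2e^{-7r}+3\sqrt\Lambda\,p^{-0.01}$. By (7), $d_{\rm TV}$ is at most an absolute constant times $L(e^{-r}+p^{-0.005})$. This is below $1/4$ when $r\ge r_0(L)$ and $p$ is large, which proves (b) in that case.

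If $r<r_0(L)$, then $\log p/\log(e/(\kappa\mu))$ is bounded in terms of $L$. In that case (b) follows from (a), because $N/(b^2J)\ge L^{-2}$. ∎

### 5. Lower bounds in Theorems 1 and 2

Use the biclique version with $\kappa=\tanh^2(d\alpha)$, $J=\max(2,\lceil\Delta/(2d^2)\rceil)$ and $N=\lfloor\epsilon p/4\rfloor$. For Theorem 2, take $\epsilon=1/2$. Then $p'\le(1-\epsilon/2)p+4d$, $J\le2\Delta$ and $\kappa\asymp\alpha^2$. For large $p$ we may take $L=d/\epsilon$.

Lemma 4(a) gives $n^*\ge c\alpha^{-2}\log(pd/\Delta)$ at every temperature. Lemma 4(b) gives the second term of Theorem 1, and Lemma 2 gives the second term of Theorem 2. The larger of two lower bounds is at least half their sum. ∎

### 6. Proof of Theorem 3

Use the clique version. Relative to a constant configuration, a configuration with $j\le d/2$ minority spins has weight $e^{-2\beta j(d-j)}$. Moreover, $2j(d-j)\ge2(d-1)+(j-1)(d-2)$. Therefore

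$$q:=\pi(y_1\ne y_2)\le\sum_{1\le j\le d/2}2\binom{d-2}{j-1}e^{-2\beta j(d-j)}\le2e^{-2\beta(d-1)}\big(1+e^{-\beta(d-2)}\big)^{d-2}\le6e^{-2\beta(d-1)}.$$

It follows that

$$\|w\|^2+\|\psi\|^2-1=z^{-2}\operatorname{Var}_\pi\big(e^{\alpha(y_1-y_2)}\big)\le q(e^{2\alpha}-1)^2\le\kappa.$$

Also $\kappa\le6e^{-2\beta(d-3)}\le6d^{-4/3}<1$.

Take $J=\max(2,\lceil\Delta/2\rceil)\le2\Delta$ and $N=\lfloor p/(4d)\rfloor\ge p/(8d)$. Then $J\le N$ and $p'\le0.8p$. Lemma 4(a) gives the first claim of (a).

Next, $\lambda\ge(d-1)\tanh\frac{\log d}{d-2}\ge1.4$. So $\mu\ge cd^{-4}\ge c'\kappa^3$ with absolute constants $c,c'$. Lemma 4(b) with $L=1$ now gives (b).

Finally, suppose $\beta\ge2\alpha$ and, by symmetry, $n_2\le n_1$. The law $w\pi$ is that of the clique with its first edge reweighted to $\beta-\frac12\log\cosh2\alpha\in[\alpha,\beta]$. Use this as the free leaf. Relative to it, an attached leaf has density $1+x\tanh(\alpha(y_1-y_2))$. The odd part has squared norm at most $q\sinh^2(2\alpha)\le\kappa$.

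Let $P$ consist of $J$ isolated centres and $J+N$ free leaves. Under the null, $Q=P$. Under the alternative, $Q$ replaces $J$ uniformly chosen free leaves by attached ones, one per centre. This adds $2J\ge\Delta$ edges. The first dataset is uninformative, so we may take $T=n_2$. Now $\Psi_\emptyset=\Pi$, and (4) with $B=J$ gives $d_{\rm TV}\le\frac12\sum_{\ell\ge1}\gamma^\ell\le1/8$. ∎

## Appendix B. Proofs of the Upper Bounds

### 1. Two lemmas

**Lemma 5.** *Let $(U_t,V_t)_{t\le m}$ be i.i.d. copies of a pair $(U,V)$ bounded by a constant. Put $Z=m^{-1/2}\sum U_t$ and $Z'=m^{-1/2}\sum V_t$. For $h=1$ or $h=\tanh$,*

$$|\mathbb E\tanh(Z)h(Z')|\le C\Big(\sqrt m\,|\mathbb EU|+|\mathbb EUV|+m^{-1/2}d_{\rm TV}\big((U,V),(-U,V)\big)\Big).$$

*Proof.* We use Lindeberg's replacement method. Reverse the signs of the $U_t$ one at a time. After $m$ steps the expectation has changed sign.

One step changes it by $\mathbb E[f(U,V)-f(-U,V)]$, where $f$ is obtained by averaging over the other samples. For $k\le3$, the derivatives of $f$ of order $k$ are bounded by $Cm^{-k/2}$. The quadratic Taylor polynomial of $f$ at $0$ contributes $2f_u(0)\mathbb EU+2f_{uv}(0)\mathbb EUV$. The remainder is bounded by $Cm^{-3/2}$, so it contributes at most $Cm^{-3/2}d_{\rm TV}$. Sum over the steps. ∎

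**Lemma 6.** *Let $(d-1)\tanh\beta<1$ and $P\in\mathcal I_{p,d}(\alpha,\beta)$. Let $\Gamma_0(a,b)$ be the sum of $(\tanh\beta)^{\rm length}$ over self-avoiding paths from $a$ to $b$ in $G(P)$. Then $\sum_b\Gamma_0(a,b)\le C$. For node sets $A,B$, the law of $(X_A,X_B)$ is within total variation $C\sum_{a\in A,b\in B}\Gamma_0(a,b)$ of the product of its marginals.*

*Proof.* At most $d(d-1)^{\ell-1}$ paths of length $\ell$ start at $a$. This gives the first claim.

For the second we use Weitz's recursion [13]. Allow arbitrary external fields $h$, and let $\ell_a=\operatorname{artanh}\mathbb EX_a$. Telescoping the odds of $X_a$ over its incident edges gives

$$\ell_a=h_a+\sum_{v\sim a}\operatorname{artanh}\big(\tanh\theta_{av}\tanh\ell'_v\big).$$

Here $\ell'_v$ is the corresponding quantity for $v$ in a model on $G(P)-a$, whose fields are shifted by amounts independent of $h$. Each summand has derivative at most $\tanh\beta$ in absolute value with respect to $\ell'_v$. Induction on the number of nodes gives

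$$|\operatorname{Cov}(X_a,X_b)|\le|\partial\ell_a/\partial h_b|\le\Gamma_0(a,b).$$

Conditioning on other spins only deletes nodes and adds fields, so this bound also holds conditionally. Under $P$, the conditional variance of $X_b$ is at least $\cosh^{-2}(\beta d)$. Hence flipping one conditioned spin $b$ changes the conditional law of $X_a$ by at most $C\Gamma_0(a,b)$.

For disjoint $A,B$, flip the spins of $B$ one at a time and couple the spins of $A$ sequentially. This proves the claim. For overlapping sets it is trivial, since $\Gamma_0(a,a)=1$. ∎

### 2. The detector

Let $\alpha_0$ be a small constant. If $\alpha\ge\alpha_0$, we learn both graphs from $C\log p$ samples by [5], which is within both claimed bounds. Assume from now on that $\alpha<\alpha_0$.

The following steps are applied to each dataset separately. We describe them for $P$, and write $G=G(P)$.

**Step 1: rough weights.** Set $\rho=\alpha^{3/4}$ for Theorem 1 and $\rho=c_0\sqrt\alpha$ for Theorem 2, where $c_0$ is a small constant. Run the estimator of [5] on $C\rho^{-2}\log p$ samples. Set all entries of magnitude at most $\rho$ to zero. With probability at least $0.99$, the result $\hat\theta$ is supported on $G$ and $\|\hat\theta-\theta\|_\infty\le2\rho$. We condition on such a $\hat\theta$ and use fresh samples below.

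**Step 2: residuals.** Let $R_i=X_i\exp(-X_i\sum_v\hat\theta_{iv}X_v)$. This is a bounded odd function of the spins in the closed neighbourhood $B_i$ of $i$ in $G$. Its conditional mean given all spins other than $X_i$ is

$$r_i=\frac{\sinh\sum_v(\theta_{iv}-\hat\theta_{iv})X_v}{\cosh\sum_v\theta_{iv}X_v},\qquad|r_i|\le C\rho.$$

For a pair $e=\{i,j\}$ with $\hat\theta_e=0$, let $W_e=R_iR_j$. If $e\notin G$, then $X_i$ and $X_j$ are conditionally independent, so

$$\mathbb EW_e=\mathbb Er_ir_j=O(\rho^2).\tag{8}$$

In general, the conditional mean of $W_e$ given the spins outside $e$ equals

$$4\big(\sinh\theta_e\cosh a_i\cosh a_j+\cosh\theta_e\sinh a_i\sinh a_j\big)/z_e.$$

Here $a_i=\sum_{v\notin e}(\theta_{iv}-\hat\theta_{iv})X_v=O(\rho)$, and the conditional partition function $z_e$ lies in $[c,C]$. So if $e\in G$, then $|\mathbb EW_e|\ge c\alpha-C\rho^2\ge c\alpha/2$.

**Step 3: one bit per block.** Take $K$ blocks of $m=\lceil A/\alpha^2\rceil$ samples each. In each block compute $Z_e=m^{-1/2}\sum_tW_e^{(t)}$. Then draw conditionally independent signs $\zeta_e\in\{\pm1\}$ with means $\tanh Z_e$.

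Choose the constant $A$ large. Chebyshev's inequality then gives $|\mathbb E\zeta_e|\ge0.9$ for $e\in G$. For $e\notin G$, (8) and Lemma 5 with $V=0$ give

$$|\mathbb E\zeta_e|\le C(\sqrt m\rho^2+m^{-1/2})\le0.1,\tag{9}$$

once $c_0$ and then $\alpha_0$ are small enough.

**Step 4: an approximate edge indicator.** On $\{\pm1\}^K$, let $g(\zeta)=\mathbf 1\{|\sum_k\zeta_k|>K/2\}$, with Fourier expansion $\sum_S\hat g(S)\zeta^S$. Remove its low-degree part by setting

$$F(\zeta)=\sum_{|S|>K/100}\hat g(S)\zeta^S.$$

Hoeffding's inequality gives $|\hat g(S)|\le2e^{-K/8}$. At most $(100e)^{K/100}\le e^{K/16}$ terms were removed. Hence $|F-g|\le2e^{-K/16}$ everywhere.

Let $F_e$ be $F$ evaluated at the $K$ bits of the pair $e$. If $\hat\theta_e\ne0$, set $F_e=1$ instead. Put $\delta_e=F_e-\mathbf 1\{e\in G\}$. By Step 3 and Hoeffding's inequality, $g$ misclassifies $e$ with probability at most $2e^{-0.08K}$. Therefore

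$$\mathbb E\delta_e^2\le12e^{-K/16}.\tag{10}$$

Now let $e,f$ be non-edges, and suppose that $|\mathbb E\zeta_e|$ and $|\mathbb E\zeta_e\zeta_f|$ are both at most $x\le1$. Expand $F_eF_f$ as a sum over pairs of sets $S,S'$. The blocks are independent, each block in $S$ contributes a factor at most $x$, and $\sum_S|\hat g(S)|\le2^{K/2}$. So

$$|\mathbb EF_eF_f|\le2^Kx^{K/100}.\tag{11}$$

### 3. Summing over non-edges

We claim that

$$\sum_{e,f\notin G}|\mathbb EF_eF_f|\le Cp^2e^{-K/16},\tag{12}$$

provided $K\ge1600\log p/\log(1/\alpha)$ for Theorem 1, or $K\ge600$ for Theorem 2. Write $e=\{i,j\}$ and $f=\{u,v\}$.

*Theorem 1.* At most $Cp^2$ pairs $(e,f)$ have $f\subseteq B_i\cup B_j$. For these we use (10) and Cauchy–Schwarz.

For any other pair we may assume $u\notin B_i\cup B_j$. Then $R_iR_jR_v$ does not depend on $X_u$, so $|\mathbb EW_eW_f|=|\mathbb ER_iR_jR_vr_u|\le C\rho$. By Lemma 5, (8) and (9), we may take $x=C\sqrt\alpha$ in (11). For small $\alpha_0$, these pairs contribute at most $p^4\alpha^{K/400}e^{-K/16}\le e^{-K/16}$.

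*Theorem 2.* Let $\Gamma(i,j)=\sum_{a\in B_i,b\in B_j}\Gamma_0(a,b)$. This kernel is symmetric and has row sums at most $C$. Put $\gamma_i=\Gamma(i,j)+\Gamma(i,u)+\Gamma(i,v)$. Define $\gamma_j,\gamma_u,\gamma_v$ in the same way, and let $\gamma$ be the smallest of the four.

The variable $R_i$ has a symmetric law. By Lemma 6, it is within $C\gamma_i$ of being independent of $(R_j,R_u,R_v)$. Hence

$$d_{\rm TV}\big((W_e,W_f),(-W_e,W_f)\big)\le C\gamma_i,\qquad|\mathbb EW_eW_f|\le C\gamma_i.$$

Since $r_i$ is odd, (8) and Lemma 6 also give $|\mathbb EW_e|\le C\rho^2\Gamma(i,j)$. As $\sqrt m\rho^2\le C$, Lemma 5 lets us take $x=\min(1,C\gamma_i)$ in (11). (When $e=f$ this is trivial, because $\gamma_i\ge1$.) By symmetry among the four endpoints, the bound (11) holds with $x=\min(1,C\gamma)$.

Use (11) if $C\gamma\le4^{-200}$, and (10) otherwise. For $K\ge600$, both cases give

$$|\mathbb EF_eF_f|\le Ce^{-K/16}\min(1,\gamma)^3.$$

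Join two of the four positions $i,j,u,v$ when their $\Gamma$-value is at least $\gamma/3$. No position is isolated, so the resulting graph contains a perfect matching or a three-edge star. Thus $\min(1,\gamma)^3$ is at most $27$ times the sum, over these patterns, of the product of $\Gamma$ along the pattern. Summed over $i,j,u,v$, a matching contributes at most $Cp^2$ and a star at most $Cp$. This proves (12).

### 4. Counting the changes

Let tildes denote the corresponding quantities for $Q$, and define

$$\widehat\Delta=\sum_e\big(F_e+\widetilde F_e-2F_e\widetilde F_e\big).$$

Expanding gives

$$\widehat\Delta-|G(P)\triangle G(Q)|=\sum_e\delta_e(1-2\widetilde F_e)+\sum_e\tilde\delta_e\big(1-2\cdot\mathbf 1\{e\in G(P)\}\big).$$

In each sum, the multipliers are bounded by $7$ and independent of the errors they multiply. Apply (10) to the at most $pd/2$ edges, and (12) to the non-edges. We obtain

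$$\mathbb E\big|\widehat\Delta-|G(P)\triangle G(Q)|\big|\le Cpe^{-K/32}\le\Delta/40,$$

provided also $K\ge C\log(2pd/\Delta)$. By Jensen's inequality, the auxiliary randomness can be removed by replacing $\widehat\Delta$ with its conditional mean given the data.

By Markov's inequality and Step 1, the error is below $\Delta/4$ with probability at least $0.88$. The detector that declares a change when $\widehat\Delta\ge3\Delta/4$ therefore has risk at most $0.24$, even in the tolerant problem.

It uses $C\rho^{-2}\log p+Km$ samples from each model. For Theorem 1 this is at most

$$C\alpha^{-3/2}\log p+\frac C{\alpha^2}\Big(\log\frac{2pd}\Delta+\frac{\log p}{\log(1/\alpha)}\Big),$$

and the first term is absorbed by the last. For Theorem 2 it is at most $C\alpha^{-1}\log p+C\alpha^{-2}\log(2pd/\Delta)$. In both theorems $\log(2pd/\Delta)\asymp\log(pd/\Delta)$, which completes the proofs. ∎
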